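# What Herding Keeps: The Distribution of iCaRL Core Sets in Continual Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Continual Federated Learning (CFL), a client may replace each past data set by a small core set. A standard way to choose it is the herding rule of iCaRL, which greedily matches the mean feature of a class. Guo, Lin and Tang observed that uniform sampling works better. The theory of herding controls the mean of the selected points, whereas replay depends on their whole distribution.

We ask what this distribution is. For every feature density, herding is asymptotically within a factor two of the most biased selection possible. For symmetric log-concave features we identify the bias in two regimes. When a small fixed fraction of the data is kept, the exemplars are approximately distributed like the points nearest to the class mean. When $m=n^{o(1)}$ of $n$ points are kept, and $m$ exceeds a mixing time, they follow the class density multiplied by an isotropic Gaussian whose width solves an explicit entropy equation. This bias does not average out over rounds. It can reduce CFL to chance accuracy on a problem that uniform core sets solve almost perfectly.

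## 1 Introduction

Clients in federated learning see data that change over time, and they cannot store everything. Guo et al. (2021) model this by replacing past local objectives with approximations. They call the resulting gradient error the *information loss*, and their guarantees depend on an upper bound for it.

Core sets were the best approximation in their experiments, and the less sophisticated selection rule won. On split-CIFAR10, uniform core sets reached 77.84% and 78.90% accuracy at two memory sizes. The herding rule of iCaRL (Rebuffi et al., 2017) reached 76.97% and 77.09%.

A bound on the size of the information loss does not say whether the errors of different rounds cancel. Under uniform sampling they do. Under herding this depends on a question that, to our knowledge, has not been studied mathematically:

> *From what distribution do herded exemplars come?*

Herding is a deterministic process in a random environment that it gradually removes, so its trajectory is hard to follow. We avoid following it. For large budgets, we compare two consecutive choices with a pair of opposite points and apply the Prékopa inequality. For small budgets, we couple herding to an explicit stationary chain by optimal transport.

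Our contributions are as follows.

- For every density and every retained fraction $\rho$, the limiting exemplar distribution is at total variation distance at least $(1-\rho)/2$ from the class distribution. No selection rule can exceed $1-\rho$.
- For symmetric log-concave features, we identify the exemplar distribution for proportional and for subpolynomial budgets. The constants in both error bounds are universal.
- For Gaussian features and subpolynomial budgets, we give a necessary and sufficient condition for the bias to be negligible. We also separate the two selection rules in CFL by almost the whole range of test errors.

## 2 Related Work

### 2.1 Core Sets in Continual Learning

The empirical evidence on herding is mixed. Javed and Shafait (2018) question its advantage over random selection. Belouadah et al. (2021) find that it usually helps, notably for classifiers built from exemplar means. Herding is sometimes described informally as keeping samples close to the class mean (Castro et al., 2018; Brignac et al., 2023). The rule actually picks the sample nearest to a moving point. Our results show when the informal description is approximately right, and give a different law for small budgets.

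### 2.2 Theory of Herding

Herding originates with Welling (2009). Chen et al. (2010) and Bach et al. (2012) study how fast it matches feature means. The latter also examine whether it approaches a maximum entropy distribution. With a fixed finite set of candidates, the recursion below is known as error diffusion, and Adler et al. (2005) prove that it is bounded. These works do not determine which part of a random sample is selected.

### 2.3 Techniques We Build On

It is classical that a *single* nearest neighbour in a large random codebook is approximately an exponential tilt of the codebook distribution (Dembo and Kontoyiannis, 2002). Here each query depends on all earlier answers. We handle this with displacement convexity (McCann, 1997). The contraction step is related to the analysis of the proximal sampler by Chen et al. (2022).

## 3 Core Set Framework

### 3.1 Formulation

Fix a feature map and a class. In one round a client receives independent features $x_1,\dots,x_n\sim P$ in $\mathbb R^d$, with average $\bar x$.

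> **Algorithm 1 (iCaRL herding).** For $k=1,\dots,m$, let $z_k$ be a sample point, not yet selected, that minimizes
> $$\Big\|\bar x-\frac1k\Big(x+\sum_{j<k}z_j\Big)\Big\|.$$

This is the rule displayed by Guo et al., with repetitions excluded so that the core set has $m$ points. Equivalently, $z_k$ is the unselected point nearest to $k\bar x-\sum_{j<k}z_j$. The rule commutes with translations, so we take $P$ to have mean zero.

**Definition 3.1 (Exemplar distribution).** Let $\hat\nu_{n,m}=\frac1m\sum_k\delta_{z_k}$ and $\nu_{n,m}=\mathbb E\,\hat\nu_{n,m}$.

### 3.2 Information Loss

For a loss $F(w;x)$, let $f_t$ be its average over the data of round $t$, and $\tilde f_t$ its average over the core set. The information loss $\Delta_t=\nabla f_t-\nabla\tilde f_t$ has mean
$$
\mathbb E\,\Delta_t(w)=\int\nabla_wF(w;x)\,d(P-\nu_{n,m})(x).
$$
This is the part that survives averaging over independent rounds and clients. It is zero for uniform sampling.

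### 3.3 Assumptions

**Assumption 1 (Density).** $P$ has a density and mean zero.

**Assumption 2 (Symmetry and log-concavity).** The density is $e^{-U}$, where $U:\mathbb R^d\to(-\infty,\infty]$ is even and convex.

Assumption 2 covers nondegenerate Gaussians with any covariance, products of Laplace or logistic laws, and uniform laws on symmetric convex bodies.

We write $V=\int\|x\|^2dP$, and define $r(u)$ by $P(\|x\|\le r(u))=u$. The symbols $W_1,W_2$ denote Wasserstein distances, and $C,c$ denote positive universal constants.

## 4 Theoretical Results

Table 1 summarizes the results. Proofs are in Appendix B.

| Rule | Budget | Features | Exemplar distribution |
|---|---|---|---|
| Uniform | any | any | $P$ |
| Herding | $m/n\to\rho$ | any density | at distance at least $(1-\rho)/2$ from $P$ |
| Herding | $m/n\to\rho$, small $\rho$ | Assumption 2 | close to $P$ conditioned on a central ball |
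| Herding | $1+\frac d{\log n}\ll m\le n^{o(1)}$ | Assumption 2 | close to a Gaussian tilt of $P$ |

*Table 1: What the two rules keep.*

### 4.1 Bias under Arbitrary Densities

Fix $P$ and an infinite i.i.d. sample, and let $m/n\to\rho\in(0,1)$. An *exemplar limit* is a weak subsequential limit $\nu$ of $\hat\nu_{n,m}$. Almost surely such limits exist, and all of them satisfy $\nu\le P/\rho$.

**Theorem 4.1 (Herding is always biased).** *Under Assumption 1, almost surely, every exemplar limit $\nu$ admits an open set $H$ such that $\nu=P/\rho$ on $H$ and $\nu(H)\ge1/2$. Consequently,*
$$
\frac{1-\rho}2\le \mathrm{TV}(\nu,P)\le1-\rho .
$$

The upper bound holds for every selection rule. Thus herding spends at least half of its memory on regions where it keeps essentially every point.

### 4.2 Exemplar Distribution under Proportional Budgets

Let $P^{[\rho]}$ be $P$ conditioned on $\|x\|\le r(\rho)$. This is the limiting distribution of the $m$ points nearest to the mean.

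**Theorem 4.2 (Herding keeps the centre).** *Under Assumption 2 and $\rho\le1/8$, almost surely, every exemplar limit satisfies*
$$
W_2^2(\nu,P^{[\rho]})\le\int\|x\|^2\,d(\nu-P^{[\rho]})\le\frac{CV}{\log(1/\rho)} .
$$
*For fixed $P$ with $d\ge3$, as $\rho\to0$, the middle expression is also at most*
$$
\Big(4^{2/d}\frac d{d-2}-\frac d{d+2}+o(1)\Big)\,r(\rho)^2 .
$$

The last coefficient is $O(1/d)+o(1)$. In high dimension, the approximation is therefore accurate even relative to the shrinking radius of the core set. Herding then has nearly the smallest variance of any selection of its size.

### 4.3 Exemplar Distribution under Small Budgets

We now keep $n$ finite and allow $d$ to grow with it. For $\beta>0$, define
$$
P_\beta(dx)\propto e^{-\beta\|x\|^2/2}P(dx),\qquad
J(\beta)=\mathrm{KL}(P_\beta\|P)+I(X;X+Z).
$$
Here $X\sim P_\beta$ and $Z\sim\mathcal N(0,\beta^{-1}\mathbf I)$ are independent, and $I$ is mutual information. The function $J$ is continuous, and it tends to $0$ and $\infty$ at the two ends of its domain.

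**Theorem 4.3 (Gaussian tilt law).** *Under Assumption 2, let $\beta$ solve*
$$
J(\beta)=\log n .
$$
*Then*
$$
W_1^2(\nu_{n,m},P_\beta)\le CV\left(\sqrt{\frac{\log m}{\log n}}+\frac1m+\frac d{m\log n}\right)
\tag{1}
$$
*whenever the expression in parentheses is at most $c$.*

**Remark 4.4.** The proof gives $\beta\ge2\log n/V$. Hence $P_\beta$ has variance at most $V/(2\log n)$ in every direction. A direction that carries a fixed share of the class variance is suppressed, however large the ambient dimension.

**Remark 4.5.** The law $P_\beta$ does not depend on $m$. In the regime where the parentheses in (1) tend to zero, more memory does not reduce the bias to leading order.

## 5 Gaussian Models

### 5.1 Shrinkage of the Spectrum

Let $P=\mathcal N(0,\Sigma)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. The Gaussian formulas for entropy and mutual information give
$$
P_\beta=\mathcal N\big(0,(\Sigma^{-1}+\beta\mathbf I)^{-1}\big),\qquad
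\frac12\sum_i\Big[\log(1+2\beta\lambda_i)-\frac{\beta\lambda_i}{1+\beta\lambda_i}\Big]=\log n .
\tag{2}
$$

| $(\log n)/d$ | 0.050 | 0.130 | 0.299 | 0.598 |
|---|---|---|---|---|
| Variance of $P_\beta$ relative to $P$ | 0.90 | 0.75 | 0.50 | 0.25 |

*Table 2: Solutions of (2) for isotropic features.*

**Corollary 5.1 (When the bias is negligible).** *Consider Gaussian problems along which the parentheses in (1) tend to zero. Then $W_1(\nu_{n,m},P)=o(\sqrt V)$ if and only if the $\lceil\log n\rceil$ largest eigenvalues sum to $o(V)$.*

### 5.2 Consequences for CFL

Suppose each round supplies $n$ fresh points from each of two classes $\mathcal N(\pm\theta,\Sigma)$, and core sets are selected separately for each class. The Bayes classifier has direction $\Sigma^{-1}\theta$. For the tilted classes in (2), its direction is $\Sigma^{-1}\theta+\beta\theta$. The tilt thus moves it towards the nearest-class-mean classifier.

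The effect on training can be extreme. Let $w_T$ minimize the equally weighted CFL objective $\frac1T(f_T+\sum_{t<T}\tilde f_t)$ for logistic regression with penalty $\frac\lambda2\|w\|^2$.

**Corollary 5.2 (Separation of the two rules).** *For every $\delta>0$, there are Gaussian classes in $\mathbb R^2$ and constants $\lambda,\rho>0$ with the following property. For all large $n$ and $m=\lfloor\rho n\rfloor$, the test error of $w_T$ converges almost surely as $T\to\infty$. Its limit is at most $\delta$ with uniform core sets, and at least $1/2-\delta$ with herded core sets.*

The class distributions here never change, so the failure is caused by selection alone.

## 6 Conclusion and Future Work

Herding matches the class mean by concentrating the core set. We have described this concentration in two regimes and shown that its cost can persist over any number of rounds. This gives a mechanism consistent with the observation of Guo et al., though our asymptotic results do not establish its size in their experiments.

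Several questions remain open. We have not proved that $\nu=P^{[\rho]}$ exactly in fixed dimension, and we have not identified the law for budgets between our two regimes. Features normalized to the unit sphere, as in the original iCaRL system, have no density in $\mathbb R^d$ and need a separate analysis.

## Appendix A: Techniques

The first four lemmas are known. We write $B(q,r)$ for a closed ball.

**Lemma A.1 (Prékopa, 1973; Anderson, 1955; Borell, 1974).** *Under Assumption 2:*

1. *$P(sA+(1-s)A')\ge P(A)^sP(A')^{1-s}$ for nonempty Borel sets $A,A'$ and $0<s<1$.*
2. *$P(B(q,r))\le P(B(0,r))$ for all $q$ and $r$.*
3. *$P(\|x\|>t\sqrt V)\le Ce^{-ct}$ for all $t\ge0$.*

**Lemma A.2 (McCann, 1997; Ambrosio et al., 2008, Section 9.4).** *Let $P$ be log-concave. Let $(Y_0,Y_1)$ be a $W_2$-optimal coupling, and let $\kappa_s$ be the law of $(1-s)Y_0+sY_1$, for $s\in[0,1]$. Then*
$$
\mathrm{KL}(\kappa_s\|P)\le(1-s)\,\mathrm{KL}(\kappa_0\|P)+s\,\mathrm{KL}(\kappa_1\|P).
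$$
*If $\kappa_0,\kappa_1\le P/\rho$, then also $\kappa_s\le P/\rho$.*

**Lemma A.3 (Bakry and Émery, 1985; Aida and Stroock, 1994).** *Let $Y$ be centred, with a $\beta$-strongly log-concave density. Then $\log\mathbb Ee^{\langle a,Y\rangle}\le\|a\|^2/(2\beta)$. For locally Lipschitz $g$ and $p\ge2$,*
$$
\|g(Y)-\mathbb Eg(Y)\|_{L^p}\le C\sqrt{p/\beta}\,\|\nabla g(Y)\|_{L^p}.
$$

**Lemma A.4 (Blumer et al., 1989).** *With probability at least $1-\delta$, an i.i.d. sample of size at least $\frac Cu(d\log\frac2u+\log\frac2\delta)$ meets every ball in $\mathbb R^d$ that has probability at least $u$.*

We also use the Gibbs variational inequality $\int g\,d\kappa\le\mathrm{KL}(\kappa\|P)+\log\int e^g\,dP$.

**Lemma A.5 (Radius profile).** *Under Assumption 2, let $S_q(t)$ be the squared radius of the ball centred at $q$ with mass $e^{-t}$. Then $S_q$ is convex and decreasing, and $S_q(1)\le\|q\|^2+V$. For every law $\kappa$ with finite relative entropy and every $h>1$,*
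$$
\int\|q-x\|^2d\kappa\ge S_q\left(\frac{\mathrm{KL}(\kappa\|P)+\log h}{1-1/h}\right).
$$

*Proof.* By Lemma A.1(1), $r\mapsto\log P(B(q,r))$ is concave. So $\sqrt{S_q}$ is convex and decreasing, and hence so is $S_q$.

Put $L(x)=-\log P(B(q,\|x-q\|))$. Under $P$, this is a standard exponential variable, and $\|x-q\|^2=S_q(L(x))$ almost surely. Jensen's inequality gives $\int\|q-x\|^2d\kappa\ge S_q(\int L\,d\kappa)$. Taking $\kappa=P$ bounds $S_q(1)$. For general $\kappa$, apply the Gibbs inequality to $g=(1-1/h)L$. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 4.1

Work on the almost sure event that the empirical measures converge weakly to $P$ and $\bar x\to0$. Fix a subsequence along which $\hat\nu_{n,m}\to\nu$.

Centre the sample at $\bar x$, which does not change weak limits. Put
$$
p_k=z_k-\bar x,\qquad e_0=0,\qquad e_k=e_{k-1}-p_k .
$$
Call a centred point *discarded* if it is never selected. The greedy rule gives
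$$
\|e_k\|\le\|e_{k-1}-y\|\quad\text{for every discarded }y.
\tag{3}
$$

The discarded points, each with weight $1/n$, converge weakly to $P-\rho\nu$. Let $D$ be the support of this measure, and let $H=D^c$. Then $\nu=P/\rho$ on $H$. Every point of $D$ is a limit of discarded points along our subsequence.

Fix $a>0$, and call $k$ *long* if $\|e_k\|>a$. Since $\|p_k\|\le\|e_{k-1}\|+\|e_k\|$, the number of long indices is at least half the number of indices with $\|p_k\|>2a$.

By (3), each long $p_k$ lies on the boundary of an open ball of radius $a$ that contains no discarded point. Any limit of the centres of such balls belongs to
$$
M=\{b:\operatorname{dist}(b,D)\ge a\}.
$$
So every limit of long exemplars is within distance $a$ of $M$. Tightness and weak convergence now give
$$
\nu\{\operatorname{dist}(x,M)\le a\}\ge\tfrac12\,\nu\{\|x\|>2a\}.
$$

The set $\{\operatorname{dist}(x,M)<a\}$ lies in $H$. Each point of the level set $\{\operatorname{dist}(x,M)=a\}$ touches an open ball disjoint from that level set. By the Lebesgue density theorem, the level set is null. Since $\nu$ has a density, letting $a\to0$ gives $\nu(H)\ge1/2$.

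Finally, $\nu(H)-P(H)=(1-\rho)\nu(H)$ gives the lower bound. The inequality $P\ge\rho\nu$ gives the upper bound. ∎

### B.2 Proof of Theorem 4.2

Keep the notation of B.1. Let $\tilde D=D\cap(-D)$. Since $P(H)\le\rho$ and $P$ is symmetric, $P(\tilde D^c)\le2\rho$. Define
$$
\phi(x)=\min_{y\in\tilde D}\|2y-x\|^2 .
$$

**Lemma B.1 (Reflection inequality).** $\int\|x\|^2d\nu\le\int\phi\,d\nu$.

*Proof.* Choose a finite symmetric set $Y\subset\tilde D$ that spans $\mathbb R^d$. This is possible because $\tilde D$ has positive measure.

Each point of $Y$ is within $o(1)$ of a discarded point. For large $n$, (3) therefore gives
$$
\|e_k\|^2\le\|e_{k-1}\|^2-c_Y\|e_{k-1}\|+C_Y,
$$
with $c_Y,C_Y>0$ depending only on $Y$. Hence $e_k$ and $p_k$ are bounded uniformly in $k$ and $n$.

For $y\in Y$ and $k<m$, apply (3) with a point near $y$ at step $k$, and with a point near $-y$ at step $k+1$. Square, add, and use $e_{k-1}-e_k=p_k$. Uniformly in $k$,
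$$
\begin{aligned}
\|e_{k+1}\|^2-\|e_{k-1}\|^2
&\le2\|y\|^2-2\langle p_k,y\rangle+o(1)\\
&=\tfrac12\big(\|2y-p_k\|^2-\|p_k\|^2\big)+o(1).
\end{aligned}
$$
Minimize over $y$ and average over $k$. The left side telescopes, so
$$
\int\|x\|^2d\nu\le\int\min_{y\in Y}\|2y-x\|^2d\nu .
$$
Now let $Y$ increase to a dense subset of $\tilde D$. ∎

**Bounding $\phi$.** Let $A_u=\{\phi>r(u)^2\}$. If $x\in A_u$ and $\|b\|\le r(u)$, then $(x+b)/2\notin\tilde D$. Lemma A.1(1) gives $P(A_u)\,u\le(2\rho)^2$, and therefore
$$
\nu(A_u)\le4\rho/u .
$$
Integrating this tail bound by parts,
$$
\int\min\{\phi,r(1/2)^2\}\,d\nu\le8\rho\,r(1/2)^2+4\rho\int_{4\rho}^{1/2}\frac{r(u)^2}{u^2}\,du .
$$

Markov's inequality gives $r(1/2)^2\le2V$. The symmetric set $\tilde D$ meets $B(0,r(1/2))$, so $\phi(x)\le\|x\|^2+8V$. Since $P(A_{1/2})\le8\rho^2$ and $\nu\le P/\rho$, Lemma A.1(3) bounds $\int_{A_{1/2}}\phi\,d\nu$ by $CV\rho\log^2(1/\rho)$. With Lemma B.1, this yields
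$$
\int\|x\|^2d\nu\le4\rho\int_{4\rho}^{1/2}\frac{r(u)^2}{u^2}\,du+CV\rho\log^2\frac1\rho .
\tag{4}
$$

**The dimension-free bound.** Put $t=\log(1/\rho)$. If $t\le4$, then (4) is at most $CV$, which suffices. Suppose $t>4$.

By Lemma A.5, $S_0$ is convex, decreasing and nonnegative, with $S_0(1)\le V$. It is therefore $(4V/t)$-Lipschitz on $[t/2,\infty)$. This means that
$$
|r(u)^2-r(\rho)^2|\le\frac{4V}t\,\Big|\log\frac u\rho\Big|\qquad(u\le\sqrt\rho).
$$
The range $u>\sqrt\rho$ contributes at most $8V\sqrt\rho$ to (4). So (4) is at most $r(\rho)^2+CV/t$. The same estimate gives
$$
\int\|x\|^2dP^{[\rho]}=\frac1\rho\int_0^\rho r(u)^2du\ge r(\rho)^2-\frac{4V}t .
$$
Subtracting proves the bound.

**The limit $\rho\to0$.** The density is positive and continuous at the origin, so $r(u)^2$ is asymptotic to a constant times $u^{2/d}$. For $d\ge3$, the right side of (4) is $\big(4^{2/d}\frac d{d-2}+o(1)\big)r(\rho)^2$. The second moment of $P^{[\rho]}$ is $\big(\frac d{d+2}+o(1)\big)r(\rho)^2$.

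**The Wasserstein bound.** Couple $Y_0\sim P^{[\rho]}$ and $Y_1\sim\nu$ optimally. Among laws bounded by $P/\rho$, the law $P^{[\rho]}$ has the smallest second moment. By Lemma A.2, the interpolation stays in this class. Differentiating at $s=0$ gives $\mathbb E\langle Y_0,Y_1-Y_0\rangle\ge0$. Hence
$$
\mathbb E\|Y_1-Y_0\|^2\le\mathbb E\|Y_1\|^2-\mathbb E\|Y_0\|^2 .\qquad∎
$$

### B.3 Proof of Theorem 4.3

Rescale so that $V=1$, and set
$$
\ell=\log n,\qquad\varepsilon=\sqrt{\log m/\ell},\qquad\ell_0=(1-\varepsilon)\ell,\qquad\eta=2mn^{-1/3}.
$$
The hypothesis gives $1/c\le m\le n^{c^2}$, $d\le m\ell$ and $\varepsilon\ge\ell^{-1/2}$. We take $c$ small enough for the numerical comparisons below.

#### B.3.1 A stationary reference chain

Take $X$ and $Z$ as in the definition of $J$, and put $Q=(Z+X)/2$. By symmetry, $Q-X=(Z-X)/2$ has the same law as $Q$. Completing the square shows that the law of $X$ given $Q=q$ is
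$$
\pi_q(dx)\propto e^{-\beta\|q-x\|^2}P(dx).
$$

Start from $q_0^*\sim Q$. At each step, draw $z_k^*\sim\pi_{q_{k-1}^*}$ and set $q_k^*=q_{k-1}^*-z_k^*$. This chain is stationary, and every $z_k^*$ has law $P_\beta$.

**Lemma B.2.** *Let $I^*=\mathrm{KL}(\pi_Q\|P)$. Then $\mathbb EI^*=\ell$, $\beta\ge2\ell$, and*
$$
\mathbb E\|Q\|^2\le1+\frac d\ell,\qquad
\mathbb E(I^*-\ell-C\varepsilon\ell)_+\le\frac{C\varepsilon\ell}m .
$$

*Proof.* The chain rule gives $\mathbb EI^*=J(\beta)=\ell$. Write $v=\mathbb E\|X\|^2$. We first show that
$$
\beta v/4\le I(X;X+Z)\le\beta v/2 .
$$
The upper bound follows by comparing the conditional laws of $X+Z$ with the law of $Z$. For the lower bound, Lemma A.3 gives $\log\mathbb Ee^{\langle a,X+Z\rangle}\le\|a\|^2/\beta$. Apply the Gibbs inequality conditionally on $X=x$, with $a=\beta x/2$.

Jensen's inequality gives $0\le\mathrm{KL}(P_\beta\|P)\le\beta(1-v)/2$. Hence $v\le1$, $\beta\ge2\ell$ and $\beta v\le4\ell$. This bounds $\mathbb E\|Q\|^2=(v+d/\beta)/4$.

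Next, put $\Lambda(q)=\log\int e^{2\beta\langle q,x\rangle-\beta\|x\|^2}dP$. Then
$$
I^*=\mathbb E\big[\beta\langle Z,X\rangle-\Lambda(Q)\,\big|\,Q\big],\qquad
\nabla\Lambda(Q)=2\beta\,\mathbb E[X\mid Q].
$$
Given $X$, the term $\beta\langle Z,X\rangle$ is centred Gaussian with variance $\beta\|X\|^2$. The pair $(X,Z)$ is $\beta$-strongly log-concave. Applying Lemma A.3 to $\Lambda(Q)$ and to $\|X\|$ gives
$$
\|I^*-\ell\|_{L^p}\le C\sqrt{p\beta}\,\|X\|_{L^p}\le C\big(\sqrt{p\ell}+p\big).
$$

For $p=2+\log m$, the right side is at most $b=C\varepsilon\ell$. Therefore
$$
\mathbb E(I^*-\ell-3b)_+\le\frac{b^p}{(3b)^{p-1}}\le\frac bm .\qquad∎
$$

#### B.3.2 Preliminaries on herding

Let $\mathcal G$ be the event that $\|\bar x\|\le n^{-1/3}$ and that every ball of mass at least $\frac12e^{-\ell_0}$ contains at least $m$ sample points. We have
$$
ne^{-\ell_0}=e^{\sqrt{\ell\log m}}\ge Cm^2\ell^2\ge Cmd\ell .
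$$
Apply Lemma A.4 with $\delta=n^{-2}$ to $m$ disjoint groups of $\lfloor n/m\rfloor$ points, and apply Chebyshev's inequality to $\bar x$. This gives $\Pr(\mathcal G^c)\le2n^{-1/3}$.

By Lemma A.1(3), $\mathbb E\max_i\|x_i\|^2\le C\ell^2$. So $\mathcal G^c$ contributes at most $C\ell n^{-1/6}\le C\sqrt\varepsilon$ to $W_1$. From now on, we condition on $\mathcal G$.

**Residuals.** Put $q_k=-\sum_{j\le k}z_j$. The algorithm queries the point $q_{k-1}+k\bar x$. So the distance from $z_k$ to $q_{k-1}$ exceeds that of any unselected point by at most $\eta$. Hence
$$
\|q_k\|\le\sqrt{S_{q_{k-1}}(\ell_0)}+\eta .
\tag{5}
$$
Since $S_q(\ell_0)\le\|q\|^2+1$, induction gives
$$
\|q_k\|^2\le2k,\qquad\|q_k\|^2\le S_{q_{k-1}}(\ell_0)+\varepsilon .
\tag{6}
$$

Define $G_k=\|q_{k-1}\|^2+1-S_{q_{k-1}}(\ell_0)$. By (6) and telescoping,
$$
G_k\ge0,\qquad\sum_{k\le m}G_k\le2m .
\tag{7}
$$

By convexity, the slope of $S_{q_{k-1}}$ beyond $\ell_0$ has magnitude at most $G_k/(\ell_0-1)$. Apply Lemma A.5 with $h=\ell$, and use (6). For every $u\ge0$ and every law $\kappa$ with $\mathrm{KL}(\kappa\|P)\le\ell+u$, we obtain
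$$
\|q_k\|^2\le\int\|q_{k-1}-x\|^2d\kappa+\varepsilon+C\Big(\varepsilon+\frac u\ell\Big)G_k .
\tag{8}
$$
So herding does almost as well as any distribution whose relative entropy is about $\log n$.

**Entropy.** Let $\kappa_k$ be the law of $z_k$ given $z_1,\dots,z_{k-1}$, and let $K_k=\mathrm{KL}(\kappa_k\|P)$. There are at most $n^m$ ordered selections. Hence $(z_1,\dots,z_m)$ has density at most $2n^m$ with respect to $P^{\otimes m}$. The chain rule gives
$$
\sum_k\mathbb EK_k\le m\ell+\log2 .
\tag{9}
$$

Put $a=n^{-1/8}$, and call the problem *collapsed* if $P(B(0,a))\ge\frac12e^{-\ell_0}$.

**Lemma B.3.** *In the collapsed case, $\|q_k\|^2\le\varepsilon$ for all $k\le m$. Otherwise,*
$$
\sum_k\mathbb E(K_k-\ell)_+\le2m\varepsilon\ell .
$$

*Proof.* In the collapsed case, $B(0,a)$ contains an unselected point at every step. Thus $\|q_k\|\le k(a+\eta)\le\sqrt\varepsilon$.

Otherwise, write $q=q_{k-1}$, and let $A=B(q,R)$, where $R$ is the right side of (5). The law $\kappa_k$ is supported on $A$. Also, $R\le2\sqrt m$ and $P(A)\ge e^{-\ell_0}$.

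Let $b$ be the mean of $P(\cdot\mid A)$. By Lemma A.1(2), this conditional law puts at least half of its mass outside $B(b,a)$. Its total variance is therefore at least $a^2/2$, so $\|q-b\|^2\le R^2-a^2/2$. With $s=1/(2d)$,
$$
s\,(R-\|q-b\|)\ge\frac{a^2}{8dR}\ge\eta .
$$
Hence $(1-s)A+sb\subset B(q,R-\eta)$, and the latter ball has mass $e^{-\ell_0}$.

A change of variables, convexity of $U$, and Jensen's inequality now give
$$
e^{-\ell_0}\ge(1-s)^d\int_Ae^{s(U(x)-U(b))}\,dP(x)\ge\tfrac12P(A).
$$
Thus $K_k\ge-\log P(A)\ge\ell_0-\log2$. It follows that $(K_k-\ell)_+\le K_k-\ell_0+\log2$. Sum over $k$ and use (9). ∎

#### B.3.3 One step progress

Given the joint past, draw $(z_k,z_k^*)$ from the $W_2$-optimal coupling of $\kappa_k$ and $\pi_{q_{k-1}^*}$. This preserves the laws of both sequences. Write $\mathbb E_k$ for expectation given the past, and put
$$
\xi_k=z_k-z_k^*,\qquad I_k=\mathrm{KL}(\pi_{q_{k-1}^*}\|P).
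$$
By Lemma A.2, the conditional law of $z_k^*+s\xi_k$ has relative entropy at most $(1-s)I_k+sK_k$. We test both processes against this interpolation.

**The reference chain.** By the Gibbs inequality, $\pi_q$ minimizes $\mathrm{KL}(\kappa\|P)+\beta\int\|q-x\|^2d\kappa$ over all $\kappa$. Comparing it with the interpolation and letting $s\to0$ gives
$$
2\,\mathbb E_k\langle q_k^*,\xi_k\rangle\le\frac{K_k-I_k}\beta .
\tag{10}
$$

**Herding.** In the collapsed case, take $s_k=1/2$. Otherwise, define
$$
\frac1{s_k}=2+\frac{(K_k-\ell)_+}{\varepsilon\ell}.
$$
In both cases, Lemma B.3 gives $\sum_k\mathbb E\,s_k^{-1}\le4m$. We claim that
$$
\mathbb E_k\|q_k\|^2\le\mathbb E_k\|q_k+(1-s_k)\xi_k\|^2+\tau_k,
\qquad
\tau_k=\varepsilon+C\Big(\varepsilon+\frac{(I_k-\ell)_+}\ell\Big)G_k .
\tag{11}
$$

In the collapsed case, this follows from $\|q_k\|^2\le\varepsilon$. Otherwise, the law of $z_k^*+s_k\xi_k$ has relative entropy at most $\ell+(I_k-\ell)_++\varepsilon\ell$. Apply (8), noting that
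$$
q_{k-1}-z_k^*-s_k\xi_k=q_k+(1-s_k)\xi_k .
$$

**Combining the two.** Expand (11) and divide by $1-s_k\ge1/2$:
$$
2\,\mathbb E_k\langle q_k,\xi_k\rangle+(1-s_k)\,\mathbb E_k\|\xi_k\|^2\ge-2\tau_k .
$$
Combine this with (10), using $q_{k-1}-q_{k-1}^*=q_k-q_k^*+\xi_k$. We obtain
$$
s_k\,\mathbb E_k\|\xi_k\|^2\le\|q_{k-1}-q_{k-1}^*\|^2-\mathbb E_k\|q_k-q_k^*\|^2+2\tau_k+\frac{K_k-I_k}\beta .
\tag{12}
$$

#### B.3.4 Convergence result

In $\tau_k$, use $(I_k-\ell)_+\le C\varepsilon\ell+(I_k-\ell-C\varepsilon\ell)_+$. The first part is controlled by $\sum_kG_k\le2m$, from (7). The second is controlled by $G_k\le2m$ and Lemma B.2. Thus $\sum_k\mathbb E\tau_k\le Cm\varepsilon$.

By (9) and Lemma B.2, $\sum_k\mathbb E(K_k-I_k)\le\log2$. Summing (12) therefore gives
$$
\sum_k\mathbb E\big[s_k\|\xi_k\|^2\big]\le C\Big(1+\frac d\ell+m\varepsilon\Big).
$$
By the Cauchy–Schwarz inequality and $\sum_k\mathbb E\,s_k^{-1}\le4m$,
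$$
\Big(\frac1m\sum_k\mathbb E\|z_k-z_k^*\|\Big)^2\le C\Big(\varepsilon+\frac1m+\frac d{m\ell}\Big).
$$
A uniformly random index $k$ couples the conditional exemplar law with $P_\beta$. Adding the contribution of $\mathcal G^c$ proves (1). ∎

### B.4 Proof of Corollary 5.1

Normalize $V=1$. By Theorem 4.3, it suffices to compare $P_\beta$ with $P$. Let $k=\lceil\log n\rceil$ and $a=\sum_{i\le k}\lambda_i$, padding with zeros if $d<k$. Couple $X\sim P$ with $X_\beta=(\mathbf I+\beta\Sigma)^{-1/2}X$.

Suppose $a\to0$. The remaining eigenvalues are at most $a/k$, so expanding (2) gives $J(8\log n)\ge(4-o(1))\log n$. The sum in (2) is increasing in $\beta$, so $\beta\le8\log n$. Hence
$$
\mathbb E\|X-X_\beta\|^2\le a+(8a)^2\to0 .
$$

Conversely, let $\Pi$ project onto the first $k$ eigendirections. Since $\beta\ge2\log n\ge k$, concavity gives $\mathbb E\|\Pi X_\beta\|^2\le a/(1+a)$. Put $\zeta=\|\Pi X\|-\|\Pi X_\beta\|$, so that $0\le\zeta\le\|X\|$. Then
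$$
a^2/2\le2\,\mathbb E[\zeta\|X\|]\le2\,(\mathbb E\zeta)^{1/2}\big(\mathbb E\|X\|^3\big)^{1/2}.
$$
The map $x\mapsto\|\Pi x\|$ is 1-Lipschitz, so $W_1(P,P_\beta)\ge\mathbb E\zeta\ge ca^4$. ∎

### B.5 Proof of Corollary 5.2

Take $\theta=(\sigma,\sigma)$ and $\Sigma=\operatorname{diag}(1,\sigma^4)$. A nonzero $w$ has test error
$$
\Phi\big(-\langle w,\theta\rangle/\sqrt{w^\top\Sigma w}\big),
$$
where $\Phi$ is the standard normal distribution function. The Bayes error is at most $\Phi(-1/\sigma)$, while the direction $\theta$ has error at least $\Phi(-2\sigma)$. Choose $\sigma$ so that these are below $\delta/2$ and above $1/2-\delta/2$, respectively.

By the law of large numbers and strong convexity, $w_T$ converges almost surely to the minimizer of
$$
\frac12\sum_{\pm}\int\log\big(1+e^{-\langle w,\theta\pm x\rangle}\big)\,d\kappa(x)+\frac\lambda2\|w\|^2 .
\tag{13}
$$
Here $\kappa=P$ for uniform sampling, and $\kappa=\nu_{n,m}$ for herding.

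When $\kappa=P$, the logistic model is correctly specified. Its minimizer tends to the Bayes vector $2\Sigma^{-1}\theta$ as $\lambda\to0$. Fix $\lambda$ so that the test error is at most $\delta$.

For herding, $\hat\nu_{n,m}$ is at most $n/m$ times the empirical measure of the sample, which gives uniform integrability. Theorem 4.2 therefore implies
$$
\limsup_{n\to\infty}\int\|x\|\,d\nu_{n,m}\le\Big(r(\rho)^2+\frac{CV}{\log(1/\rho)}\Big)^{1/2}.
$$
The right side tends to zero with $\rho$.

The objective (13) differs from its version with $\kappa=\delta_0$ by at most $\|w\|\int\|x\|\,d\kappa$. That version is minimized at a positive multiple of $\theta$. Strong convexity and continuity of the test error give an error of at least $1/2-\delta$ for small $\rho$ and all large $n$. ∎
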